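# Minimax fixed-lag smoothing for special capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax linear smoother of a homogeneous signal in orthogonal noise uses the entire observed field. We determine what is lost when a field on $\mathbb Z^n$ is observed only up to $L$ steps ahead in one coordinate. The spectra lie in contamination or variational neighborhoods of positive continuous densities. The nominal transfer function is assumed to be $C^2$, with two distinct clipping levels that are regular values. The minimax error then exceeds its infinite-lag value by $\frac{\log 2}{3\pi}IL^{-3}+o(L^{-3})$, where $I$ is an explicit integral over the frequencies at which clipping begins. When $I>0$, as is always the case for $n=1$, this loss is asymptotically $\log 4$ times the loss under Huber's least favorable spectra. Moreover, smoothers that are asymptotically optimal for those spectra have a worst-case loss of order at least $1/L$.

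*Key words and phrases.* Minimax smoothing, fixed lag, Choquet capacities, random fields, Wiener–Hopf method.

## 1. Introduction

Let $Y_z=S_z+N_z$, $z\in\mathbb Z^n$, where $S$ and $N$ are orthogonal homogeneous fields with spectral measures $m_S$ and $m_N$ on $\Omega=\mathbb T^n$, $\mathbb T=\mathbb R/2\pi\mathbb Z$. The estimate $\sum_j c_jY_{z+j}$ of $S_z$ has transfer function $h(\omega)=\sum_jc_je^{ij\cdot\omega}$ and quadratic-mean error

$$e(h;m_S,m_N)=(2\pi)^{-n}\Big[\int|1-h|^2\,dm_S+\int|h|^2\,dm_N\Big].\tag{1}$$

Write $W(h)$ for the supremum of (1) over given classes $\mathscr M_S\times\mathscr M_N$, and put $R_\infty=\inf_hW(h)$. Poor [9] solved this game for classes generated by 2-alternating capacities. The least favorable pair of Huber and Strassen [6] is also least favorable for smoothing, and for the usual neighborhood models the minimax transfer function is the nominal one clipped at two levels.

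Clipping creates corners, so the minimax smoother has a slowly decaying kernel. It is therefore natural to ask how long one must wait to approach $R_\infty$, and whether the same pair of spectra can still be used for design. Let $\mathscr H_L$ consist of the continuous $h$ whose Fourier coefficients $c_j$ vanish for $j_1>L$, and put

$$R_L=\inf_{h\in\mathscr H_L}W(h).$$

Robust smoothing with unlimited lag goes back to Kassam and Lim [7]. The closest work on finite lag is that of Vastola and Poor [11]. They reduce the problem to a maximization over spectra, which they carry out for one-step prediction and for causal filtering in white noise. Franke [3] and Masyutka and Moklyachuk [8] characterize least favorable spectra in related problems by optimality equations. Yi and Zorzi [12] treat fixed-lag smoothing for perturbed state-space models. I know of no earlier determination of the order of $R_L-R_\infty$ for capacity classes.

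Here we consider contamination and variational neighborhoods, under the regularity condition (A) of Section 2. Theorem 4.4 gives

$$L^3(R_L-R_\infty)\to\frac{\log2}{3\pi}\,I,$$

with $I$ defined in (5). If the spectra are known to equal Huber's pair, the limit is $I/(6\pi)$. Theorem 4.5 shows that, when $I>0$, designing for that pair raises the worst-case loss from order $L^{-3}$ to order at least $L^{-1}$.

The proof rescales the problem at each corner, an idea that goes back to Bernstein's work on approximating $|x|$ [2]. The limit is an obstacle problem, which we solve by the classical Wiener–Hopf method. Existence and uniqueness for related Hardy-space approximation problems with a pointwise bound are studied in [1].

## 2. The capacity classes

Let $\mu_S,\mu_N$ be positive continuous densities on $\Omega$, identified with their measures. For $X=S,N$, fix $\alpha_X>0$ and $0\le\delta_X\le\mu_X(\Omega)$, and let

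$$\mathscr M_X=\{\mu_X+a-b:\ a\ge0,\ 0\le b\le\mu_X,\ a(\Omega)=\alpha_X,\ b(\Omega)=\delta_X\}.\tag{2}$$

This is the class generated by Rieder's [10] special capacity
$$v(A)=\min\{\mu_X(A)+\alpha_X,\ \mu_X(\Omega)+\alpha_X-\delta_X\},\qquad A\ne\emptyset.$$
Contaminated mixtures have $\delta_X=0$, and variational neighborhoods have $\delta_X=\alpha_X$.

Put $\rho=\mu_S+\mu_N$ and $f=\mu_S/\rho$, and write $x_\pm=\max(\pm x,0)$. The clipping levels $k',k''$ are determined by

$$\int(k'-f)_+\rho=(1-k')\alpha_S+k'\delta_N,\qquad \int(f-k'')_+\rho=k''\alpha_N+(1-k'')\delta_S.\tag{3}$$

We assume the following throughout.

**(A)** *The function $f$ is $C^2$, equations (3) have solutions $0<k'<k''<1$, and $\nabla f\ne0$ on $\Sigma=f^{-1}\{k',k''\}$.*

Such solutions exist whenever $f$ is nonconstant and the $\alpha$'s and $\delta$'s are small. Let $h_0=\max\{k',\min\{k'',f\}\}$.

Call $q_X=\mu_X+a_X-b_X$, $X=S,N$, a *regular pair* if $a_X,b_X$ are nonnegative continuous functions with integrals $\alpha_X,\delta_X$, and

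$$(1-k')a_S+k'b_N=(k'-f)_+\rho,\qquad k''a_N+(1-k'')b_S=(f-k'')_+\rho.\tag{4}$$

These equations imply that $b_X\le\mu_X$. They also imply that $q=q_S+q_N$ is positive and equals $\rho$ on $\Sigma$, and that $q_S=h_0q$.

Splitting the right sides of (4) in fixed proportions gives Huber's pair [4, 5]. There is also a regular pair for which $b_S$ and $b_N$ vanish near $\Sigma$. To obtain it, take $k''a_N=\rho\min\{(f-k'')_+,t\}$, with $t>0$ chosen to give the correct mass, and treat $a_S$ likewise.

Write $\omega=(\theta,\eta)\in\mathbb T\times\mathbb T^{n-1}$ and define

$$I_\eta=\sum_{\theta:\,(\theta,\eta)\in\Sigma}\rho f_\theta^2,\qquad I=(2\pi)^{-n}\int I_\eta\,d\eta=(2\pi)^{-n}\int_\Sigma\frac{\rho|f_\theta|^3}{|\nabla f|}\,dA.\tag{5}$$

For $n=1$ there is no variable $\eta$, and $I>0$. Finally, define the convex set
$$D=\{w\in\mathbb C:\ |w|\le k'',\ |1-w|\le1-k'\}.$$

**LEMMA 2.1.** *Fix a regular pair. For continuous $h$, put $\Delta(h)=(2\pi)^n[W(h)-R_\infty]$, $K''=\max|h|$, $K'=1-\max|1-h|$, and*
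$$P=(K''^2-|h|^2)a_N+\big((1-K')^2-|1-h|^2\big)a_S\ge0 .$$

(a) *If $h$ takes values in $D$, then $\Delta(h)\le\int\{|h-h_0|^2+2(\operatorname{Re}h-h_0)(h_0-f)\}\rho$.*

(b) *Always, $\Delta(h)\ge\int(|h-h_0|^2q+P)$.*

(c) *If $\|h-h_0\|_2\le1$, then $|K'-k'|+|K''-k''|\le C(\Delta(h)+\|h-h_0\|_2)$, with $C$ independent of $h$.*

PROOF. On $D$ we have $k'\le|w|\le k''$ and $1-k''\le|1-w|\le1-k'$. Hence, for $D$-valued $h$ and spectra in (2),

$$(2\pi)^ne(h;m_S,m_N)\le\int\Big(|h-f|^2\rho+\frac{\mu_S\mu_N}{\rho}\Big)+\alpha_S(1-k')^2-\delta_S(1-k'')^2+\alpha_Nk''^2-\delta_Nk'^2 .$$

Equality holds at $(h_0;q_S,q_N)$. Also, for every $h$,

$$(2\pi)^n[e(h;q_S,q_N)-e(h_0;q_S,q_N)]=\int|h-h_0|^2q.\tag{6}$$

These two facts recover the saddle point of [9], so $R_\infty=e(h_0;q_S,q_N)$, and (a) follows.

For (b), replace $a_N$ and $a_S$ by point masses of the same size, placed where $|h|$ and $|1-h|$ are largest, and use (6).

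For (c), let $M^2=\alpha_N^{-1}\int|h|^2a_N$. Since $h_0=k''$ wherever $a_N>0$, we have $|M-k''|\le C\|h-h_0\|_2$. By (b), $0\le K''^2-M^2\le\Delta(h)/\alpha_N$. This proves the bound for $K''$, and the bound for $K'$ is symmetric. ∎

## 3. An extremal problem on the line

Write $\hat\phi(\xi)=\int\phi(x)e^{-ix\xi}dx$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Let $\mathscr F$ be the set of $\phi\in L^2(\mathbb R)$ with $\hat\phi(\xi)=\xi^{-2}$ for $\xi>1$. Let $\mathscr F^+$ be the subset on which $\operatorname{Re}\phi\ge0$ for $x<0$. For real $u$, put

$$J(u)=\|u\|^2+\frac1{2\pi}\int_{|\xi|>1}|\hat u-\xi^{-2}|^2d\xi+2\int x_-u\,dx .$$

Set $\kappa_0=1/(6\pi)$ and $\kappa=(\log2)/(3\pi)$.

**LEMMA 3.1.**

(a) *We have $\|\phi\|^2\ge\kappa_0$ on $\mathscr F$. There is $\kappa_1>\kappa_0$ such that $\|\phi\|^2\ge\kappa_1$ on $\mathscr F^+$.*

(b) *We have $\|\phi\|^2+2\int x_-\operatorname{Re}\phi\ge\kappa$ on $\mathscr F^+$.*

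(c) *The infimum of $J(u)$ over real $u\in C_c^\infty(\mathbb R)$ with $u\ge0$ on $(-\infty,0]$ and $u+x>0$ on $[0,\infty)$ equals $\kappa$.*

PROOF. Let $\hat\phi_0=\xi^{-2}1_{\{\xi>1\}}$. On $\mathscr F$ we have $\|\phi\|^2=\kappa_0+\|\phi-\phi_0\|^2$. The function $\operatorname{Re}\phi_0$ is even, nonzero, and orthogonal to $(1-\cos x)/x^2$. Thus $\phi_0$ lies outside the closed set $\mathscr F^+$, which proves (a).

For the rest we construct the minimizer of $J$. Let $\beta=(\log2)/\pi$, and take the principal branch of $\arctan s$, with cuts $\{i\xi:|\xi|\ge1\}$. The functions $F_\pm(s)=e^{\pm\beta\arctan s}$ are bounded and holomorphic for $\operatorname{Re}s>0$. For $\xi>0$, their boundary values have real parts

$$\Psi_\pm(\xi)=r_\pm(\xi)\cos\Big(\frac\beta2\log\frac{1+\xi}{|1-\xi|}\Big),$$

where $r_\pm=1$ for $\xi<1$ and $r_\pm=2^{\pm1/2}$ for $\xi>1$. Define $g_\pm(y)=0$ for $y<0$, and

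$$g_\pm(y)=\frac2\pi\int_0^\infty\Psi_\pm(\xi)\frac{1-\cos\xi y}{\xi^2}\,d\xi,\qquad y\ge0.\tag{7}$$

By Poisson's formula, the Laplace transform of $g_\pm$ is $s^{-2}F_\pm(s)$.

Since $\frac\beta2\log201<\pi/4$, we have $\Psi_\pm\ge1/2$ for $|\xi-1|\ge0.01$. Everywhere, $\Psi_\pm\ge-3/2$. Using $1-\cos t\le t$, we obtain

$$g_\pm(y)\ge\frac y2-\frac{4y}\pi\log\frac{1.01}{0.99}\ge\frac y3,\qquad y\ge0.\tag{8}$$

Now put
$$u_*(x)=g_-(x+\beta)-x_+,\qquad\sigma(x)=g_+(-x-\beta),\qquad Z(s)=e^{\beta(s-\arctan s)}.$$
The two-sided Laplace transforms of $u_*$ (for $\operatorname{Re}s>0$) and of $\sigma-x_-$ (for $\operatorname{Re}s<0$) both equal $(Z(s)-1)/s^2$. Because $Z(s)=1+\beta s^3/3+O(s^5)$ at the origin, this expression is $O((1+|s|)^{-2})$ for $|\operatorname{Re}s|\le1$.

Letting $\operatorname{Re}s\to0$ shows that both functions belong to $L^2$. Their Fourier transforms are $(1-Z_+)/\xi^2$ and $(1-Z_-)/\xi^2$ respectively, where $Z_\pm(\xi)=Z(i\xi\pm0)$. Here $Z_-=Z_+$ for $|\xi|<1$, while $Z_-=e^{\beta\pi}Z_+=2Z_+$ for $|\xi|>1$.

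Define the real function $w$ by
$$\hat w=(\hat u_*-\xi^{-2})1_{\{|\xi|>1\}}=-Z_+\xi^{-2}1_{\{|\xi|>1\}}.$$
Comparing transforms gives

$$u_*+w+x_-=\sigma.\tag{9}$$

The function $\sigma$ is nonnegative by (8). It is supported in $(-\infty,-\beta]$, where $u_*$ vanishes. Let $u\in L^2$ be real and nonnegative on $x<0$, with $J(u)<\infty$. Convexity and (9) give

$$J(u)\ge J(u_*)+2\int\sigma(u-u_*)\ge J(u_*).$$

To evaluate $J(u_*)$, multiply (9) by $u_*$ and integrate. This yields

$$J(u_*)=\|w\|^2-\int wu_*+\int x_-u_*=\frac1{2\pi}\int_{|\xi|>1}Z_+\xi^{-4}d\xi+\int_0^\beta(\beta-y)g_-(y)\,dy .$$

By Laplace inversion, the last term is $(2\pi i)^{-1}\int_{1-i\infty}^{1+i\infty}Z(s)s^{-4}ds$. Since $Z$ is bounded for $\operatorname{Re}s\le1$, we may move the contour to the left. The pole contributes $\beta/3$, and the cuts contribute

$$\frac1{2\pi}\int_{|\xi|>1}(Z_+-Z_-)\xi^{-4}d\xi=-\frac1{2\pi}\int_{|\xi|>1}Z_+\xi^{-4}d\xi .$$

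Therefore $J(u_*)=\beta/3=\kappa$.

If $\phi=u+iv\in\mathscr F$ with $u,v$ real, then $|\hat v|=|\hat u-\xi^{-2}|$ for $|\xi|>1$. So the expression in (b) is at least $J(u)$, which proves (b).

Finally, $u_*$ is uniformly continuous, since $\hat u_*\in L^1$. By (8), it is nonnegative on a neighborhood of $(-\infty,0]$, and $u_*+x\ge\beta/3$ on $[0,\infty)$. Mollify it slightly, and multiply by a smooth cutoff with values in $[0,1]$ that equals 1 on a long interval about 0. The resulting functions are admissible in (c), are supported in $[-1,\infty)$, and approximate $u_*$ in $L^2$. This proves (c). ∎

## 4. The minimax error at lag $L$

We work on one circle $\eta=\text{const}$ at a time, and write $U[j]=(2\pi)^{-1}\int Ue^{-ij\theta}d\theta$.

Call $\eta$ *good* if $f_\theta\ne0$ at every point of $\Sigma$ on its circle. Almost every $\eta$ is good, by Sard's theorem applied to the projection $\Sigma\to\mathbb T^{n-1}$. A good circle meets $\Sigma$ at finitely many points $\theta_p$. At such a point let $k_p$ be the value of $f$, and let $c_p=|f_\theta|$. Put $\varepsilon_p=1$ if $k_p=k'$ and $\varepsilon_p=-1$ if $k_p=k''$, and put $\tau_p=\varepsilon_p\operatorname{sgn}f_\theta$.

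In the variable $x=\tau_pL(\theta-\theta_p)$, for bounded $x$ and large $L$,

$$h_0=k_p+\frac{\varepsilon_pc_px_+}L+O\Big(\frac{x_+^2}{L^2}\Big),\qquad h_0-f=\frac{\varepsilon_pc_px_-}L+O\Big(\frac{x_-^2}{L^2}\Big).\tag{10}$$

The second $\theta$-derivative of $h_0$ consists of point masses $\varepsilon_pc_p$ at the $\theta_p$ and a function $r$ with $|r|\le\max|f_{\theta\theta}|$. Thus

$$h_0[j]=-\frac1{2\pi j^2}\sum_p\varepsilon_pc_pe^{-ij\theta_p}-\frac{r[j]}{j^2},\qquad j\ne0.\tag{11}$$

Between consecutive crossings of one level, $f_\theta$ has a zero. Hence $\sum c_p\le2\int|f_{\theta\theta}|\,d\theta$, and so

$$|h_0[j]|\le M_0j^{-2},\qquad\text{with }M_0\text{ independent of }\eta.\tag{12}$$

**LEMMA 4.1.** *Fix a regular pair and a good $\eta$. Let $h_L\in\mathscr H_L$, with $L\to\infty$ along any sequence. Put $d_L=h_L-h_0$, and define $K_L',K_L'',P_L$ from $h_L$ as in Lemma 2.1.*

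(a) *We have $\liminf L^3\int|d_L|^2q\,d\theta\ge\kappa_0I_\eta$.*

(b) *If $|K_L'-k'|+|K_L''-k''|=o(1/L)$, then $\kappa_0$ may be replaced by $\kappa_1$.*

(c) *If, in addition, $b_S$ and $b_N$ vanish near $\Sigma$, then $\liminf L^3\int(|d_L|^2q+P_L)\,d\theta\ge\kappa I_\eta$.*

PROOF. Pass to a subsequence attaining the lower limit in question, which we may assume finite. The functions

$$\phi_{p,L}(x)=\varepsilon_pc_p^{-1}L\,d_L(\theta_p+\tau_px/L)$$

have period $2\pi L$ and bounded $L^2$ norm over a period. Along a further subsequence, they converge to functions $\phi_p\in L^2(\mathbb R)$, both weakly on bounded intervals and as tempered distributions. Since $h_0$ is Lipschitz in $\theta$, (10) gives

$$\varepsilon_pc_p^{-1}L\,[h_L(\theta_p+\tau_px/L)-k_p]\to\phi_p+x_+$$

as tempered distributions. The left side has no frequencies with $\tau_p\xi>1$, and the transform of $x_+$ is $-\xi^{-2}$ away from the origin. Thus $\phi_p$ or its complex conjugate belongs to $\mathscr F$.

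Apply weak lower semicontinuity on the intervals $|x|\le A$, and let $A\to\infty$. This gives

$$\liminf L^3\int|d_L|^2q\,d\theta\ge\sum_p\rho(\theta_p)c_p^2\|\phi_p\|^2.\tag{13}$$

Part (a) now follows from Lemma 3.1(a).

Assume the hypothesis of (b), and suppose $k_p=k''$. On $(-A,0)$ we have $h_L=k''-c_p\phi_{p,L}/L$ for large $L$. Therefore

$$0\le L(K_L''^2-|h_L|^2)\to2k''c_p\operatorname{Re}\phi_p\qquad\text{weakly in }L^1(-A,0).$$

So $\phi_p$ or its conjugate belongs to $\mathscr F^+$. If $k_p=k'$, the same argument applies to $1-h_L$. This proves (b).

Under the hypothesis of (c), and with $k_p=k''$, equations (4) and (10) give $La_N\to\rho(\theta_p)c_px_-/k''$ uniformly on $(-A,0)$. The contribution of this interval to $L^3\int P_L\,d\theta$ therefore tends to
$$2\rho(\theta_p)c_p^2\int_{-A}^0x_-\operatorname{Re}\phi_p\,dx .$$
The level $k'$ is symmetric. Since $P_L\ge0$ elsewhere, we may let $A\to\infty$, add the result to (13), and apply Lemma 3.1(b). ∎

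The upper bounds need two elementary lemmas.

**LEMMA 4.2.** *Let the functions $G_p$ be piecewise continuous and $O((1+|\xi|)^{-2})$. Suppose that the Fourier coefficients of $t_L$ differ from*
$$(2\pi L^2)^{-1}\sum_pe^{-ij\theta_p}G_p(j/L)$$
*by $o(L^{-3/2})$ in $\ell^2$. Then, for every continuous $\psi$,*
$$L^3\int|t_L|^2\psi\,d\theta\to\frac1{2\pi}\sum_p\psi(\theta_p)\int|G_p|^2d\xi .$$

PROOF. Since $\|t_L\|_2=O(L^{-3/2})$, we may discard the error term and take $\psi=e^{il\theta}$. By Parseval's formula the left side is then

$$\frac1{2\pi}\sum_{p,p'}e^{il\theta_{p'}}\,\frac1L\sum_je^{-ij(\theta_p-\theta_{p'})}G_p(j/L)\,\overline{G_{p'}((j+l)/L)}.$$

The terms with $p=p'$ are Riemann sums. The others tend to zero, as one sees by approximating the $G_p$ by step functions and summing geometric series. ∎

For real $U$, let $TU$ be the real function with coefficients $i\operatorname{sgn}(j)U[j]1_{\{|j|>L\}}$. Then $U+iTU$ has no frequencies above $L$. Its values may leave $D$, and the next lemma corrects this at negligible cost.

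**LEMMA 4.3.** *Suppose that $k'\le U\le k''$ and $|U[j]|\le Mj^{-2}$ for $j\ne0$, and put $V=TU$. For $L\ge L_0$ there is a continuous $D$-valued $h$ on $\mathbb T$, with $h[j]=0$ for $j>L$, such that*
$$|\operatorname{Re}h-U|\le C(V^2+L^{-7/2}),\qquad|h-U-iV|\le CL^{-2}.$$
*The constants $L_0$ and $C$ depend only on $M,k',k''$.*

PROOF. The norm $\|U\|_A=\sum|U[j]|$ is submultiplicative, it is not increased by $T$, and $\|V\|_A\le2M/L$. Put
$$k_0=\tfrac12(k'+k''),\qquad c=\tfrac12(k''-k'),\qquad\gamma=c\min\{k'',1-k'\},$$
and define

$$t=2\gamma^{-1}(V^2+L^{-7/2}),\qquad U_1=U+t(k_0-U),\qquad h=U_1+iTU_1 .$$

Then $\|U_1-U\|_A=O(L^{-2})$, and the two stated estimates follow.

For large $L$ we have $t\le1$, so $k'+ct\le U_1\le k''-ct$. Also $(TU_1)^2\le2V^2+O(L^{-4})\le\gamma t$. Hence
$$|h|^2\le k''(k''-ct)+\gamma t\le k''^2,$$
and in the same way $|1-h|^2\le(1-k')^2$. ∎

**THEOREM 4.4.** *Let the classes be given by (2), and assume (A). Then*

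$$\lim_{L\to\infty}L^3(R_L-R_\infty)=\frac{\log2}{3\pi}\,I.\tag{14}$$

*For every regular pair, the error $B_L=\inf_{h\in\mathscr H_L}e(h;q_S,q_N)$ satisfies*

$$\lim_{L\to\infty}L^3(B_L-R_\infty)=\frac1{6\pi}\,I.\tag{15}$$

*In particular, if $I>0$, then $(R_L-R_\infty)/(B_L-R_\infty)\to\log4$.*

PROOF. The lower bound in (15) follows from (6), Lemma 4.1(a) and Fatou's lemma. For the upper bound, use the truncated smoother

$$\bar h_L=\sum_{j\le L}h_0[j]e^{ij\theta},\tag{16}$$

which belongs to $\mathscr H_L$ by (12). By (11), Lemma 4.2 applies to $\bar h_L-h_0$ with $G_p=\varepsilon_pc_p\xi^{-2}1_{\{\xi>1\}}$. It gives $L^3\int|\bar h_L-h_0|^2q\,d\theta\to\kappa_0I_\eta$ for good $\eta$. The convergence is bounded, by (12), and (15) follows.

For the lower bound in (14), it suffices to consider $h_L\in\mathscr H_L$ with $\Delta(h_L)=O(L^{-3})$ along a sequence. Use a regular pair whose $b_S,b_N$ vanish near $\Sigma$. Lemma 2.1(b) gives $\|h_L-h_0\|_2=O(L^{-3/2})$, and Lemma 2.1(c) then gives $|K_L'-k'|+|K_L''-k''|=O(L^{-3/2})$. Lemma 2.1(b), Lemma 4.1(c) and Fatou's lemma yield
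$$\liminf L^3\Delta(h_L)\ge\kappa\int I_\eta\,d\eta .$$

It remains to prove the upper bound in (14). On each circle put

$$\Phi(h)=\int\{|h-h_0|^2+2(\operatorname{Re}h-h_0)(h_0-f)\}\rho\,d\theta .$$

Let $\Phi_L(\eta)$ be the infimum of $\Phi(h)$ over continuous $D$-valued $h$ on $\mathbb T$ with no frequencies above $L$. We claim that

$$(2\pi)^n(R_L-R_\infty)\le\int\Phi_L(\eta)\,d\eta.\tag{17}$$

Fejér averaging preserves both constraints on $h$, and so does contraction toward the interior point $k_0$ of $D$. The infimum may therefore be taken over one countable family of trigonometric polynomials, independent of $\eta$. Choosing the first nearly optimal member for each $\eta$ produces a measurable $D$-valued function on $\Omega$. Its Fejér means in all $n$ variables belong to $\mathscr H_L$, take values in $D$, and converge in $L^2$. Lemma 2.1(a) now gives (17).

Suppose that $U$ satisfies the hypotheses of Lemma 4.3 and that $\|U-h_0\|_2=O(L^{-3/2})$. Since also $\|V\|_2=O(L^{-3/2})$, the function $h$ of that lemma satisfies

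$$\Phi(h)=\int\{(U-h_0)^2+V^2+2(U-h_0)(h_0-f)\}\rho\,d\theta+O\Big(\int V^2|h_0-f|\,d\theta+L^{-7/2}\Big).\tag{18}$$

Taking $U=h_0$ and using (12), we find that $\Phi_L(\eta)\le CL^{-3}$ uniformly in $\eta$ for large $L$.

Next fix a good $\eta$ and a function $u$ as in Lemma 3.1(c), and take

$$U=h_0+\frac1L\sum_p\varepsilon_pc_p\,u\big(\tau_pL(\theta-\theta_p)\big).\tag{19}$$

For large $L$ the summands have disjoint supports. By (10) and the sign conditions on $u$, we have $k'\le U\le k''$. Moreover,

$$U[j]=h_0[j]+\frac1{2\pi L^2}\sum_p\varepsilon_pc_pe^{-ij\theta_p}\hat u(\tau_pj/L).$$

So $|U[j]|\le Mj^{-2}$ with $M$ independent of $L$, and (18) applies. By (11), Lemma 4.2 applies to $V$ with

$$G_p(\xi)=i\operatorname{sgn}(\xi)\,\varepsilon_pc_p\big(\hat u(\tau_p\xi)-\xi^{-2}\big)1_{\{|\xi|>1\}}.$$

Taking $\psi=|h_0-f|$, which vanishes at every $\theta_p$, shows that the remainder in (18) is $o(L^{-3})$. Taking $\psi=\rho$ evaluates the term in $V^2$. The other two terms are evaluated by (10) and a change of variable. The result is $L^3\Phi(h)\to J(u)I_\eta$.

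Lemma 3.1(c) now gives $\limsup L^3\Phi_L(\eta)\le\kappa I_\eta$. Together with the uniform bound and (17), this proves (14). ∎

For the regular pairs themselves, (15) falls short of (14) only by a constant factor. Using them for design is much more costly.

**THEOREM 4.5.** *Under the assumptions of Theorem 4.4, suppose that $I>0$. Let $h_L\in\mathscr H_L$ be asymptotically optimal for some regular pair, in the sense that*
$$\frac{e(h_L;q_S,q_N)-R_\infty}{B_L-R_\infty}\to1 .$$
*Then $\liminf L\,[W(h_L)-R_\infty]>0$.*

PROOF. By (6) and (15), $\|h_L-h_0\|_2=O(L^{-3/2})$. Suppose that $\Delta(h_L)=o(1/L)$ along a subsequence. Then Lemma 2.1(c) supplies the hypothesis of Lemma 4.1(b). Fatou's lemma gives $\kappa_0I\ge\kappa_1I$, a contradiction. ∎

## 5. Discussion

Suppose that $n=1$, that the nominal densities are even, and that $f$ decreases on $[0,\pi]$. Let $a',a''\in(0,\pi)$ be the frequencies at which $f$ equals $k'$ and $k''$. Then (14) reads

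$$R_L-R_\infty\sim\frac{\log2}{3\pi^2L^3}\big[\rho(a')f_\theta(a')^2+\rho(a'')f_\theta(a'')^2\big].$$

This holds in particular for rational nominal spectra satisfying (A). If those spectra were known exactly, the loss would decay geometrically.

The proofs allow three designs to be compared when $n=1$.

- Truncating the minimax kernel, as in (16), is asymptotically optimal for every regular pair. Its worst-case loss has exact order $1/L$, by Theorem 4.5 and (12).
- Applying Lemma 4.3 directly to $U=h_0$ gives a loss of at most $(1+o(1))I/(3\pi L^3)$. This is within a factor $1/\log2\approx1.44$ of the optimum.
- Formula (19), with $u$ approaching $u_*$, attains the optimal constant. It replaces each corner $x_+$ by $g_-(x+\beta)$, so each flat band ends about $0.22/L$ sooner.

The 2 in $\log 2$ has a simple origin. Any part of $\operatorname{Re}h$ at lags beyond $L$ forces an imaginary part of equal energy, and so is paid for twice.

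Nonlinear estimates cannot improve on (14) if the distributions of the fields are otherwise unrestricted. Indeed, the classes (2) are convex and weakly compact, so the minimax theorem gives $R_L=\max_{m_S,m_N}\inf_{h\in\mathscr H_L}e(h;m_S,m_N)$. For Gaussian fields with the maximizing spectra, linear estimates are best.

The value $R_L$ is also unchanged for real fields with even nominal densities. In that case $W$ is convex and invariant under $h(\omega)\mapsto\overline{h(-\omega)}$. For $h$ fixed by this map, (1) depends only on the even parts of the spectra.

The theorems do not cover Prohorov neighborhoods, band models, discontinuous nominal spectra, or windows that are finite on both sides. I do not know whether the factor $\log4$ persists for the first two.
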